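# Square-root evaluation complexity of large sparse convex inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study how the number of evaluations needed to solve a sparse convex program grows with the number $m$ of constraints. The objective is linear and the variables lie in the unit box. The constraints are convex 1-Lipschitz black boxes. Each constraint involves at most $d$ variables, and each variable occurs in at most $d$ constraints. A randomized interior-point method reaches accuracy $\varepsilon$ with $\sqrt m\,(d\ln(m/\varepsilon))^{O(1)}$ evaluations of the constraint vector, without smoothness or self-concordance. The main result is that the exponent $1/2$ is optimal. For every $\delta>0$ there is $C$ such that, for $d=(\ln m)^C$, $\varepsilon=1/(2dm)$ and large $m$, every randomized method needs $m^{1/2-\delta}$ iterations. This holds even if the constraints are smooth and each iteration obtains all their derivatives at polynomially many points. The lower bound does not cover bounded $d$.

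**Keywords:**
Sparse optimization, convex programming, interior-point methods, evaluation complexity, lower bounds, parallel complexity.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)=b^Tx\quad\text{subject to}\quad c_i(x)\le 0,\quad 1\le i\le m,\quad x\in X=[0,1]^n, \tag{1}$$

where $m\ge2$ and $c_i$ involves only the variables indexed by a nonempty set $J_i$. The vector $b$ and the sets $J_i$ are known. The functions $c_i$ are available only through evaluations, and one evaluation returns all $m$ values at one point. Two assumptions are made throughout.

**Assumption 1.** Every set $J_i$ has at most $d$ elements. Every variable belongs to at least one and at most $d$ of these sets.

**Assumption 2.** The functions $c_i$ are convex and 1-Lipschitz on $X$, $\|b\|_\infty\le1$, and (1) is feasible.

Let $f^*$ be the optimal value and $0<\varepsilon\le1/2$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $c_i(x)\le\varepsilon$ for all $i$.

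Lukšan, Stuchlý and Vlček [16] designed an interior-point method for smooth, possibly nonconvex constraints with few variables each. They report between 19 and 155 iterations on problems with 1000 variables, but give no complexity bound. Sparsity makes their iterations cheap. We ask whether it can also make the number of iterations essentially independent of the problem size.

Without sparsity, the complexity of convex optimization at high accuracy is of order $n\ln(1/\varepsilon)$ [18]. For sums of functions of few variables, the method of [9] uses a nearly linear number of calls to individual functions, but chooses them one after another. Interior-point methods need about $\sqrt m$ iterations when a self-concordant barrier is supplied for each constraint [19]. The bounds for general smooth convex constraints in [10], [11] are polynomial in $1/\varepsilon$.

The known lower bounds do not answer the question. Those in [2], [8], [20] concern particular families of interior-point trajectories. The functions in [5], [17] are dense. The chain functions in [3], [6] are sparse, but they are made hard for arbitrary methods by a rotation that destroys sparsity.

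We show that the answer is negative, already for convex problems, and we determine the exponent of growth. Suppose that $d=m^{o(1)}$ grows faster than every power of $\ln m$, and that $\varepsilon=1/(2dm)$. Then the evaluation complexity of (1) is $m^{1/2+o(1)}$. For $d=(\ln m)^C$ with $C>2$, the lower bound is $m^{(C-2)/(2C+1)-o(1)}$. It applies to every method that learns the constraints from values and derivatives, whatever subproblems it solves. This includes interior-point, SQP, augmented Lagrangian and cutting-plane methods.

The upper bound combines known tools: the entropic barrier [4], its relation to annealing [1], [12], and the robust central path of [7], [13]. The lower bound is the main contribution. Revealing one random secret per round goes back to [17], and our way of hiding a constraint is related to the wall function of [5]. The new ingredient is a recursive system of sparse inequalities that carries an error through almost $\sqrt m$ secrets without amplifying it exponentially.

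Section 2 describes the method, and Section 3 shows how its data are obtained from function values. Section 4 proves the upper bound and Section 5 the lower bound. Arithmetic is exact, unmarked norms are Euclidean, and $\|v\|_H=(v^THv)^{1/2}$. Constants in $O(\cdot)$ are absolute.

## 2 Description of the method

Let $P_ix$ be the subvector of $x$ indexed by $J_i$. After assigning each term $b_jx_j$ to one set containing $j$, we can write

$$F(x)=f(x)+\frac{n+1}{\varepsilon}\sum_{i=1}^m\max(c_i(x),0)=\sum_{i=1}^mF_i(P_ix).$$

Each $F_i$ is convex and $L$-Lipschitz on $X_i=[0,1]^{J_i}$, where $L=\sqrt d+(n+1)/\varepsilon$. We have $\min_XF\le f^*$, and $f$ varies by at most $n$ on $X$. Hence every $x\in X$ with $F(x)\le\min_XF+\varepsilon$ is an $\varepsilon$-solution.

The method maintains a point $x$, a barrier parameter $\mu>0$, and multipliers $u_i\in R^{J_i}$ satisfying

$$\sum_{i=1}^mP_i^Tu_i=0. \tag{2}$$

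Put $V_i(z)=F_i(z)-u_i^Tz$. Let $Z_i$ be a random point of $X_i$ with density proportional to $\exp(-V_i/\mu)$. Denote its mean by $z_i$ and its covariance matrix by $H_i$. The central path is defined by $P_ix=z_i$ for all $i$, and we measure the deviation from it by

$$r_i=\|P_ix-z_i\|_{H_i^{-1}}.$$

Linear images of log-concave random vectors are log-concave. A real log-concave random variable $T$ with mean 0 and variance 1 satisfies (see [15, Section 5])

$$\Pr(T\ge0)\ge1/e,\qquad \text{its density is at most }1,\qquad \Pr(|T|>t)\le e^{1-t}. \tag{3}$$

**Lemma 1.** *Let $Z$ be log-concave with mean $z$ and covariance $H\succ0$. Let $Y$ be a real log-concave variable on the same probability space, with standard deviation $\sigma\le1/4$. Reweight the probability measure proportionally to $e^Y$. Then the new mean and covariance of $Z$ satisfy*

$$\|z^+-z-\mathrm{Cov}(Z,Y)\|_{H^{-1}}=O(\sigma^2),\qquad (1-O(\sigma))H\preceq H^+\preceq(1+O(\sigma))H.$$

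*In particular, $\|z^+-z\|_{H^{-1}}=O(\sigma)$.*

**Proof.** We may assume $z=0$, $H=I$ and $\mathbb EY=0$. Let $T=v^TZ$ with $\|v\|=1$. The tail bound in (3) and the inequality $|e^y-1-y|\le y^2e^{|y|}$ give $\mathbb ET^4=O(1)$ and $\mathbb E(e^Y-1-Y)^2=O(\sigma^4)$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^Y=1+O(\sigma^2),\qquad \mathbb ETe^Y=\mathbb ETY+O(\sigma^2),\qquad \mathbb ET^2e^Y=1+O(\sigma),$$

and $|\mathbb ETY|\le\sigma$. These estimates are uniform in $v$ and give the assertions. □

**Lemma 2.** *Let $S_i$ be the sum of $(V_i(Z_i)-\min V_i)/\mu$ and an independent exponential variable of mean 1. Then $S_i$ is log-concave, its mean is at most $d+1$, and its standard deviation is at most $4(d+1)$.*

**Proof.** The pair $(Z_i,S_i)$ has density proportional to $e^{-s}$ on the convex set

$$D=\{(z,s):z\in X_i,\ s\ge(V_i(z)-\min V_i)/\mu\},$$

so it is log-concave. Translate $z$ so that $0\in D$, and put $I(t)=\int_De^{-ts}$. The function $t^{|J_i|+1}I(t)=\int_{tD}e^{-s}$ is nondecreasing in $t$. Hence $\mathbb ES_i=-I'(1)/I(1)\le d+1$.

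If $\sigma$ is the standard deviation, Markov's inequality and (3) give $1/2\le\Pr(0\le S_i\le2\mathbb ES_i)\le2\mathbb ES_i/\sigma$. □

**Lemma 3.** *If (2) holds and $r_i\le1/10$ for all $i$, then $x\in X$ and*

$$F(x)\le\min_XF+4m(d+1)\mu,\qquad \|u_i\|_1\le4mL\sqrt d+8m(d+1)\mu.$$

**Proof.** By Lemma 2, the closed convex set $\{z\in X_i:V_i(z)\le\min V_i+4(d+1)\mu\}$ contains $Z_i$ with probability at least $3/4$. By (3), every half-space containing $P_ix$ has probability at least $1/e-1/10>1/4$. The point $P_ix$ therefore cannot be separated from this set and belongs to it.

Equation (2) gives $F(x')=\sum_iV_i(P_ix')$ for all $x'\in X$. Consequently

$$F(x)-4m(d+1)\mu\le\sum_i\min V_i\le\min_XF.$$

Let $x^0$ be the centre of $X$. The nonnegative numbers $V_i(P_ix^0)-\min V_i$ have sum at most $mL\sqrt d+4m(d+1)\mu$. Comparison with a vertex maximizing $u_i^Tz$ shows that the $i$th number is at least $\|u_i\|_1/2-L\sqrt d$. This proves the bound on $u_i$. □

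The method needs only rough estimates of $z_i$ and $H_i$. Let $\lambda=\Lambda\ln(40m)$, where $\Lambda$ is a sufficiently large absolute constant. We require

$$\|\hat z_i-z_i\|_{H_i^{-1}}\le\lambda^{-2},\qquad (1-\lambda^{-2})H_i\preceq\hat H_i\preceq(1+\lambda^{-2})H_i. \tag{4}$$

**Algorithm 1.**

**Data:** $\lambda$, $\ \tau=1/(\lambda^2d\sqrt m)$, $\ \underline\mu=\varepsilon/(4m(d+1))$.

**Input:** The vector $b$ and the sets $J_i$.

**Step 1:** *Start.* Set $x:=x^0$, $u_i:=0$ and $\mu:=\lambda^2L\sqrt d$.

**Step 2:** *Stopping test.* If $\mu\le\underline\mu$, return $x$.

**Step 3:** *Estimation.* Compute $\hat z_i$ and $\hat H_i$ as described in Section 3.

**Step 4:** *Corrections.* For every $i$, set

$$\hat r_i=\|P_ix-\hat z_i\|_{\hat H_i^{-1}},\qquad w_i=e^{\lambda\hat r_i},\qquad t_i=\frac{w_i}{\lambda\|w\|},\qquad \delta_i=\frac{t_i}{\max(t_i,\hat r_i)}(P_ix-\hat z_i).$$

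**Step 5:** *Direction.* Find the minimizer $\Delta x$ of $\sum_i\|P_i\Delta x+\delta_i\|^2_{\hat H_i^{-1}}$, and set $\theta_i=\hat H_i^{-1}(P_i\Delta x+\delta_i)$.

**Step 6:** *Update.* Set $x:=x+\Delta x$ and $u_i:=u_i+\mu\theta_i$. Then set $\mu:=\mu/(1+\tau)$ and go to Step 2.

Step 5 solves one linear system with the positive definite matrix $\sum_iP_i^T\hat H_i^{-1}P_i$. Its nonzero entries lie in the blocks $J_i\times J_i$, as do those of the constraint part of the Newton matrix in [16]. The optimality condition of this step is $\sum_iP_i^T\theta_i=0$, so (2) is preserved.

## 3 Implementation details

Step 3 uses the rounding and hit-and-run algorithms of Lovász and Vempala [14], [15] in the following form. Let $V$ be convex and $L'$-Lipschitz on $[0,1]^k$, where $L'\ge2$, and let $0<p\le1/2$. Then one can sample, within total variation distance $p$, from the density proportional to $e^{-V}$. This takes $(k\ln(L'/p))^{O(1)}$ values of $V$ and arithmetic operations.

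**Lemma 4.** *Let the hypotheses of Lemma 3 hold, and let $\mu\ge\underline\mu$. With probability at least $1-p$, estimates satisfying (4) for all $i$ can be obtained from $(d\ln(m/(\varepsilon p)))^{O(1)}$ evaluations.*

**Proof.** Since $n\le md$, Lemma 3 bounds the Lipschitz constant of $V_i/\mu$ by $(md/\varepsilon)^{O(1)}$. We take $\hat z_i$ and $\hat H_i$ to be the sample mean and covariance of independent samples.

These estimates commute with affine maps, so we may analyse them in coordinates where $z_i=0$ and $H_i=I$. By (3), a product of two coordinates exceeds $t$ in absolute value with probability at most $2e^{1-\sqrt t}$. Truncation and Hoeffding's inequality show that $(d\lambda\ln(m/p))^{O(1)}$ exact samples give (4) for all $i$ with probability $1-p/2$. We choose the accuracy of the sampler so that the total variation errors sum to at most $p/2$.

Each set $J_i$ meets at most $d(d-1)$ other sets. Greedy colouring therefore splits the constraints into at most $d^2$ groups, with pairwise disjoint sets in each group. A single evaluation answers one request from every sampler in a group. □

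## 4 Global convergence

Define $\phi_i=\exp(\max(\lambda r_i,1))$ and $\Phi=\sum_i\phi_i$. The inequality $\Phi\le40m$ implies $r_i\le1/\Lambda\le1/10$ for all $i$.

**Lemma 5.** *If $\Phi\le40m$ at the start of an iteration and (4) holds, then $\Phi^+\le40m$ at its end.*

**Proof.** (a) Write $\|\cdot\|_i$ for the $H_i^{-1}$-norm at the start of the iteration. Put $\varrho_i=P_ix-z_i$ and $a_i=\|\theta_i\|_{H_i}$. Comparison with $\Delta x=0$ in Step 5 gives

$$\sum_ia_i^2\le2\sum_i\|\theta_i\|^2_{\hat H_i}\le2\sum_it_i^2=2\lambda^{-2}.$$

The update of $u_i$ reweights the law of $Z_i$ by $\exp(\theta_i^TZ_i)$. By Lemma 1 and (4), it moves $z_i$ by $\hat H_i\theta_i=P_i\Delta x+\delta_i$, up to an error $O(a_i/\lambda)$ in the norm $\|\cdot\|_i$.

The update of $\mu$ is a further reweighting by $\exp(-\tau S_i)$, where $S_i$ is formed with the new $u_i$. By Lemmas 1 and 2, it moves the mean by $O(d\tau)$. The two updates together change the norm by a factor $1+O(a_i+d\tau)$.

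Let $\vartheta_i=t_i/\max(t_i,\hat r_i)$. Then $\varrho_i-\delta_i=(1-\vartheta_i)\varrho_i+\vartheta_i(\hat z_i-z_i)$, so

$$\|\varrho_i-\delta_i\|_i\le(1-\vartheta_i)r_i+\vartheta_i\lambda^{-2}\le1/\Lambda. \tag{5}$$

It follows that $r_i^+\le\|\varrho_i-\delta_i\|_i+e_i$, where $0\le e_i=O(a_i/\Lambda+d\tau)$. For large $\Lambda$,

$$\Big(\sum_ie_i^2\Big)^{1/2}=O\Big(\frac1{\Lambda\lambda}+\frac1{\lambda^2}\Big)\le\frac1{100\lambda}. \tag{6}$$

(b) By (5), $\phi_i^+\le\phi_i\exp(\lambda e_i)$ for every $i$. Let $I=\{i:r_i\ge2/\lambda\}$. From (4) we get $|\hat r_i-r_i|=O(\lambda^{-2})$. Thus, for $i\in I$, we have $\vartheta_i=t_i/\hat r_i$, the middle term of (5) is at most $r_i-t_i/2$, and $\lambda t_i\ge0.8\,\phi_i/\|\phi\|$.

Since $r_i-t_i/2\ge1/\lambda$, this gives $\phi_i^+\le\phi_i\exp(\lambda e_i-\lambda t_i/2)$ for $i\in I$. Using (6) and the inequality $\exp(s-t)\le1+2s-t/2$ for $s,t\in[0,1]$, we obtain

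$$\Phi^+\le\Phi+0.02\|\phi\|-\frac{0.2}{\|\phi\|}\sum_{i\in I}\phi_i^2.$$

If $\Phi\le20m$, then $\Phi^+\le1.02\,\Phi\le40m$. Otherwise $\|\phi\|^2\ge400m$, while the indices outside $I$ contribute at most $55m$ to $\|\phi\|^2$. In that case $\Phi^+\le\Phi$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<p\le1/2$. With probability at least $1-p$, Algorithm 1 returns an $\varepsilon$-solution. It performs $O(d\sqrt m\,\ln^2m\,\ln(md/\varepsilon))$ iterations and*

$$\sqrt m\,\big(d\ln(m/(\varepsilon p))\big)^{O(1)}$$

*evaluations.*

**Proof.** Initially the density of each $Z_i$ is $1+O(\lambda^{-2})$. Hence $r_i=O(\lambda^{-2})$ and $\Phi\le40m$. The number of iterations follows from the update of $\mu$.

Apply Lemma 4 with $p$ divided by this number. By induction and Lemma 5, the bound $\Phi\le40m$ holds throughout with probability at least $1-p$. At termination, Lemma 3 gives $x\in X$ and $F(x)\le\min_XF+\varepsilon$. □

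## 5 Lower bound

We now allow more powerful methods. A method may be randomized, may compute without limit, and works in *rounds*. In each round it chooses up to $M$ points of $R^n$. It receives the values and the derivatives of all orders of all constraints at these points.

Fix integers $m\ge2$, $M\ge1$ and $B\ge2$, and put

$$h=\lceil8\ln(22m^2M)\rceil,\quad R=16hB^2,\quad d=2^{16}h^2B^5,\quad s=\Big\lfloor\frac{\ln(m/2)}{\ln R}\Big\rfloor,\quad K=B^s. \tag{7}$$

We construct a random problem that requires $K$ rounds. The construction also uses

$$q=16B,\qquad Q=128B^2,\qquad \ell=8hB^2,\qquad \alpha=\frac1{16B^2},\qquad \gamma=\frac1{2B},$$

$$\rho=(1+\alpha)(1+\gamma),\qquad \omega_j=(1+\alpha)\rho^{B-j}\ \ (1\le j\le B),\qquad W=\frac{(1+\alpha)\rho^B-1-\gamma}{\gamma}.$$

We have $1\le\omega_j\le\rho^B\le2$. Summing the geometric series with the identity $(1+\alpha)\gamma=\rho-1-\alpha$ gives

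$$\sum_{j=1}^B\omega_j-W=1-\frac\alpha\gamma\sum_{j=0}^B\rho^j\in\Big[\frac12,1\Big]. \tag{8}$$

In particular, $W>0$. We write $[N]=\{1,\dots,N\}$.

*Variables.* The variables are arranged in a tree of blocks. Every block has a height $k$ and a starting time $t$. It owns a scalar $y$, an entry array $U$ and an exit array $U'$, both of size $\ell\times Q$. The root has height $s$ and starting time 0. A block of height $k\ge1$ has $R$ children, indexed by $(j,l,z)\in[B]\times[h]\times[q]$. The child $(j,l,z)$ belongs to *stage* $j$. It has height $k-1$ and starting time $t+(j-1)B^{k-1}$.

*Random data.* For each $t=0,\dots,K$, choose a *key* $\kappa_t\in[Q]^\ell$. For each height $k\ge1$ and each starting time $t$ at that height, choose a *plan* $\pi_{k,t}\in[q]^{B\times h}$. All choices are uniform and independent. The child $(j,l,z)$ is *selected* if $z=\pi_{k,t}(j,l)$, where $k,t$ refer to its parent. The root is *active*, and so is every selected child of an active block.

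For a block of height $k$ and starting time $t$, define

$$v=\frac1\ell\sum_{a=1}^\ell U(a,\kappa_t(a)),\qquad v'=\frac1\ell\sum_{a=1}^\ell U'(a,\kappa_{t+B^k}(a)).$$

If $k\ge1$, let $y_j$, $v_j$, $v'_j$ be the averages of $y$, $v$, $v'$ over the $h$ selected children of stage $j$. Put also $v'_0=v$ and $v_{B+1}=v'$.

*Hidden inequalities.* A block of height 0 carries the inequality

$$y-v'\le(1+\gamma)(y-v). \tag{9}$$

A block of height $k\ge1$ carries the $B+2$ inequalities

$$y-v_{j+1}\le(1+\alpha)(y-v'_j),\qquad 0\le j\le B, \tag{10}$$

$$W(y-v)\le\sum_{j=1}^B\omega_j(y-y_j). \tag{11}$$

The *time* of (9) and (11) is $t$. The time of the $j$th inequality (10) is $t+jB^{k-1}$.

The roles of these inequalities are as follows. The quantity $y-v$ is an error. We can hide an inequality that passes it on only if the error is allowed to grow by a small factor. In a plain chain, these factors would compound exponentially. Inequality (11) cancels the growth by forcing the selected children to work with smaller scalars. To hide (11), each selected child must be one of about $B$ candidates. Multiplying the length of the chain by $B$ thus multiplies its size by about $B^2$.

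Number all the inequalities by $i$. Let $J_i$ consist of the variables that occur in inequality $i$ for some value of the random data. These sets are not random, and

$$|J_i|\le1+2hq\ell Q\le d.$$

Each variable lies in at least one and at most $B+3$ sets. The number of inequalities is at most $R^s+(B+2)R^s/(R-1)\le2R^s\le m$. We make it exactly $m$ by adding constraints $c_i\equiv-1$ on new variables, which play no further role. Assumption 1 is then satisfied.

**Lemma 6.** *Suppose that every inequality of every active block is violated by at most $\zeta\ge0$. Then every active block of height $k$ satisfies*

$$y-v'\le(1+\gamma)(y-v)+(6B)^k\zeta.$$

**Proof.** For $k=0$ this follows from (9). Let $k\ge1$ and $E=(6B)^{k-1}\zeta$. Averaging the induction hypothesis over the selected children of stage $j$ gives $y_j-v'_j\le(1+\gamma)(y_j-v_j)+E$. Equivalently,

$$y-v'_j\le(1+\gamma)(y-v_j)-\gamma(y-y_j)+E.$$

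Together with (10), this gives $y-v_1\le(1+\alpha)(y-v)+\zeta$ and

$$y-v_{j+1}\le\rho(y-v_j)+(1+\alpha)\big(E-\gamma(y-y_j)\big)+\zeta,\qquad 1\le j\le B.$$

Solving the recursion, we obtain

$$y-v'\le(1+\alpha)\rho^B(y-v)-\gamma\sum_{j=1}^B\omega_j(y-y_j)+2BE+2(B+1)\zeta.$$

By (11) and the definition of $W$, the right-hand side is at most $(1+\gamma)(y-v)+2BE+(2B+3)\zeta$. Finally, $2BE+(2B+3)\zeta\le6BE$. □

Next we hide these inequalities inside smooth convex functions. Call a block *marked* if $y=1$, the array entries occurring in $v$ and $v'$ equal 1, and its other entries are 0. Let $x^*$ be the point in which all active blocks are marked and all other variables are 0.

For inequality $i$, define a *pattern* $\xi_i\in\{0,1\}^{J_i}$ by marking its block and the selected children, and setting the other children to 0. Then $P_ix^*=\xi_i$ if the block is active, and $P_ix^*=0$ otherwise. Inequality $i$ holds with equality at $\xi_i$. Let

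$$G_i=\{g\in R^{J_i}:\ \|g\|\le R,\ \ \mathbb E\exp(g^T\xi_i)\le e^{-h/8}\}. \tag{12}$$

For (11), the expectation is over keys and plans. For (9) and (10), it is over keys only, and the condition is required for every value of the plans. Thus $G_i$ is compact, convex and not random.

Move all terms of inequality $i$ to the left. Multiply by $\ell/2$ in the cases (9) and (10), and by $h/2$ in the case (11). Write the result as $g_i^TP_ix\le0$.

**Lemma 7.** *For every value of the random data, $g_i\in G_i$.*

**Proof.** We have $\|g_i\|\le\|g_i\|_1\le2\ell=R$. Keep $g_i$ fixed, and let $\tilde\xi_i$ be a pattern formed from new data.

For (9) and (10), let $N$ count the rows in which the old and new keys agree at the time of the inequality. The only positive coefficients of $g_i$ are those of $v$ in (9) or of $v'_j$ in (10). At $\tilde\xi_i$ this average is at most $N/\ell$, whatever the new plans are. Since $\alpha\le\gamma\le1$,

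$$g_i^T\tilde\xi_i\le N-\alpha\ell/2=N-h/4.$$

Here $N$ is binomial with mean $\ell/Q=h/16$.

For (11), let $N$ count the pairs $(j,l)$ on which the old and new plans agree. At $\tilde\xi_i$ we have $\sum_jy_j=N/h$. From $\omega_j\le2$, $W>0$ and (8), we again get $g_i^T\tilde\xi_i\le N-h/4$. Now $N$ is binomial with mean $Bh/q=h/16$.

In both cases $\mathbb Ee^N\le\exp((e-1)h/16)\le e^{h/8}$, which proves the condition in (12). □

Put $\eta=1/(24R^2\sqrt m)$ and

$$\psi_i^0(w)=\max_{g\in G_i}\Big(g^Tw-\frac\eta2\|g\|^2\Big).$$

If the block of $i$ is active, define $\psi_i$ by the same formula with the additional restriction $g^T\xi_i\le0$. The restricted set contains $g_i$. If the block is not active, let $\psi_i=\psi_i^0$.

Let $\chi_i$ be a fixed smooth even probability density on $R^{J_i}$, supported in the ball of radius $\eta/(2\sqrt d)$. With $*$ denoting convolution, the constraints are

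$$c_i(x)=\eta\big((\psi_i*\chi_i)(P_ix)-\eta R^2\big).$$

Define $c_i^0$ in the same way from $\psi_i^0$. The functions $c_i^0$ are not random.

**Lemma 8.** *(a) Each $c_i$ is convex and infinitely differentiable, with $\|\nabla c_i\|\le1$ and $\|\nabla^2c_i\|\le1$ on $R^n$. Moreover, $c_i(0)<0$ and $c_i(x^*)<0$.*

*(b) If the block of $i$ is active and $c_i(x)\le1/(2dm)$, then $x$ violates inequality $i$ by at most $1/(8\sqrt m)$.*

*(c) Let $g_i^0(w)$ be the maximizer defining $\psi_i^0(w)$. If $g_i^0(P_ix)^T\xi_i\le-1$, then $c_i=c_i^0$ in a neighbourhood of $x$.*

**Proof.** (a) The function $\psi_i$ is convex. Its gradient at $w$ is the projection of $w/\eta$ onto the set over which we maximize. This gradient has norm at most $R$ and Lipschitz constant at most $1/\eta$. Convolution preserves these properties, and $\eta R\le1$.

We have $\psi_i(0)\le0$ and $\psi_i(P_ix^*)\le0$. Convolution increases values by at most $\eta R/2<\eta R^2$, which gives strict feasibility.

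(b) Since $B\ge2$, we have $1/(2dm)\le1/(576R^2m)=\eta^2R^2$. Jensen's inequality gives $\psi_i\le\psi_i*\chi_i$. Hence

$$g_i^TP_ix\le\psi_i(P_ix)+\eta R^2/2\le3\eta R^2=1/(8\sqrt m).$$

The factors $\ell/2$ and $h/2$ used to define $g_i$ are at least 1.

(c) The map $g_i^0$ is $1/\eta$-Lipschitz, and $\|\xi_i\|\le\sqrt d$. Thus $g_i^0(w)^T\xi_i\le0$ whenever $\|w-P_ix\|\le\eta/\sqrt d$. On this ball $\psi_i=\psi_i^0$, so the convolutions agree on the ball of half the radius. □

The objective involves only the variables of the root:

$$f(x)=\gamma y-(1+\gamma)v+\frac{S}{2\ell},\qquad S=\sum_{a,z}U'(a,z).$$

Its coefficients are at most 1 in absolute value and depend only on $\kappa_0$. Since $f(x^*)=-1/2$, Assumption 2 holds and $f^*\le-1/2$.

**Theorem 2.** *Let $d$ and $K$ be given by (7), and let $\varepsilon\le1/(2dm)$. Consider any randomized method that uses fewer than $K$ rounds of at most $M$ points each. There is a problem (1) satisfying Assumptions 1 and 2 on which it returns an $\varepsilon$-solution with probability less than $1/4$. The constraints of this problem are infinitely differentiable, their gradients and Hessians have norm at most 1, and $c_i(0)<0$ for all $i$.*

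**Proof.** It suffices to fix the random choices of the method and bound its probability of success on the random problem above. Let $\mathcal F_r$ be generated by the keys $\kappa_t$ and plans $\pi_{k,t}$ with $t\le r$. The objective is $\mathcal F_0$-measurable.

(a) Consider a modified run. In round $r$, constraints of time at most $r-1$ are answered from $c_i$, and all others from $c_i^0$.

A constraint of time $t$ depends only on keys with index at most $t+1$ and on the plans of its block and of that block's ancestors. These plans have starting times at most $t$. By induction, the points of round $r$ are therefore $\mathcal F_{r-1}$-measurable, and the answers are $\mathcal F_r$-measurable. In particular, the output of the modified run is independent of $\kappa_K$.

(b) Let $x$ be a point of round $r$ in the modified run, and let constraint $i$ have time at least $r$. The vector $g=g_i^0(P_ix)\in G_i$ is $\mathcal F_{r-1}$-measurable.

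If $i$ is of type (11), then $\xi_i$ is independent of $\mathcal F_{r-1}$. If it is of type (9) or (10), the keys defining $\xi_i$ remain uniform and independent after conditioning on $\mathcal F_{r-1}$ and on all plans. In both cases, (12) and Markov's inequality give

$$\Pr(g^T\xi_i>-1)\le e^{1-h/8}.$$

There are at most $KMm\le m^2M$ such events. By (7), their total probability is at most $e/22<1/8$. If none occurs, Lemma 8(c) shows that the actual run coincides with the modified run.

(c) Let $x$ be an $\varepsilon$-solution. We have $(6B)^s\le R^{s/2}\le\sqrt m$. Lemmas 6 and 8(b) therefore give, at the root,

$$y-v'\le(1+\gamma)(y-v)+1/8.$$

Since $f(x)\le-1/2+\varepsilon\le-1/4$, this implies

$$v'\ge\frac S{2\ell}+\frac18. \tag{13}$$

For a fixed $x\in X$ and a uniform key $\kappa_K$, the variable $v'$ is nonnegative with mean $S/(\ell Q)$. Thus (13) has probability at most $2/Q$. By (a), the modified run succeeds with at most this probability. By (b), the actual run succeeds with probability at most $1/8+2/Q<1/4$. □

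**Corollary 1.** *Let $m\to\infty$, $\varepsilon=1/(2dm)$ and $M\le m^{A}$ for a fixed $A$. Let $T$ be the least number of rounds with which a method solves, with probability at least $1/2$, every smooth problem (1) satisfying Assumptions 1 and 2.*

*(a) If $d=\lceil(\ln m)^C\rceil$ with a fixed $C>2$, then*

$$m^{\frac{C-2}{2C+1}-o(1)}\le T\le\sqrt m\,(\ln m)^{O(C)}.$$

*(b) If $d=m^{o(1)}$ and $\ln d/\ln\ln m\to\infty$, then $T=m^{1/2+o(1)}$.*

**Proof.** The upper bounds follow from Theorem 1. For the lower bounds, $h$ is of order $\ln m$. Apply Theorem 2 with $B=\lfloor(d/(2^{16}h^2))^{1/5}\rfloor$. The sparsity parameter in (7) is then at most the given $d$, and

$$T\ge K\ge B^{-1}(m/2)^{\ln B/\ln(16hB^2)}.$$

In both cases $B=m^{o(1)}$. The exponent on the right tends to $(C-2)/(2C+1)$ in case (a) and to $1/2$ in case (b). □

**Remark 1.** The variables of each block and its children form the bags of a tree decomposition of width less than $d^2$. Thus, for the values of $d$ in Corollary 1, Newton systems with the sparsity pattern of the hard problems can be factorized in $m^{1+o(1)}$ operations. The lower bound holds even though the linear algebra is almost as cheap as reading the problem.

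**Remark 2.** The constants in both bounds are large, and we make no claim about performance on problems of the size tested in [16]. For bounded $d$, Theorem 1 still applies, but the optimal exponent is not determined here.
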